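# Self-Tensored Sketches: A Short Analysis via One Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

PolySketchFormer keeps its approximate attention weights nonnegative by tensoring each sketched vector with itself. Its main theorem says that this step preserves approximate matrix multiplication, with error $\sqrt5\,\varepsilon$, if the sketch satisfies two Johnson–Lindenstrauss (JL) moment conditions. We give a self-contained proof in three short steps: polarization, Markov's inequality and Jensen's inequality. The idea is to apply Markov's inequality to the errors of the original sketch, so that the analysis of tensoring is deterministic.

The proof needs only one of the two moment conditions. It gives the bound $2\varepsilon+\varepsilon^2$ for every $\varepsilon$, which we show is optimal. In particular, it gives the constant $\sqrt5$ on the whole range of $\varepsilon$ where that constant is valid.

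## 1 Introduction

Polynomial attention scores a query $\mathbf q$ against a key $\mathbf k$ by an even power of $\langle\mathbf q,\mathbf k\rangle$. The sketches of Ahle et al. (2020) approximate these scores by inner products of short vectors, but the approximations can be negative. Kacham, Mirrokni and Zhong (2024), henceforth KMZ, avoid this by sketching at half the degree and squaring. Their Theorem 2.5 bounds the resulting error and is the subject of this paper.[^1]

The analysis of such products goes back to Sarlós (2006), who obtained approximate matrix multiplication from JL maps. Kane and Nelson (2014) derived it from a moment condition; see also Woodruff (2014, Section 2.2). They normalize the vectors, pass from norms to inner products by polarization, and bound a moment of the Frobenius error by Minkowski's inequality. Markov's inequality comes last.

KMZ apply this plan to squared inner products. Squaring turns an error $e$ into $2ae+e^2$, where $a$ is the true inner product. Bounding the $t$-th moment of the new error therefore involves both the $t$-th and the $2t$-th moments of the old one. Their guarantee is restated in the survey of Serret et al. (2026), and Qin et al. (2026) suggest squaring for learned sketches. We know of no earlier proof other than that of KMZ.

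We keep the normalization and polarization from these works, but we never estimate a moment of the tensored error. The squared Frobenius error is a weighted *average*, over pairs of rows, of a quantity bounded by
$$4|e|^2+4|e|^3+|e|^4 .$$
If the average of a single power $|e|^q$ with $q\ge4$ is at most $\varepsilon^q$, then all three terms are controlled at once. Markov's inequality shows that this one event has probability at least $1-\delta$.

[^1]: Theorem numbers and comments on the proof refer to the version titled *PolySketchFormer: Fast Transformers via Sketches for Polynomial Kernels*. The statement is Theorem 2.4 in the conference version.

## 2 Sketches with a Moment Bound

For a matrix $\mathbf C$ with rows $\mathbf c_i$, let $\mathbf C^{\otimes2}$ be the matrix with rows $\mathbf c_i\otimes\mathbf c_i$. The only property of tensoring that we use is
$$\langle\mathbf c\otimes\mathbf c,\ \mathbf d\otimes\mathbf d\rangle=\langle\mathbf c,\mathbf d\rangle^2 .$$
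In particular, $\|\mathbf C^{\otimes2}\|_{\mathsf F}^2=\sum_i\|\mathbf c_i\|_2^4$.

**Definition 2.1** (JL moment property)**.** Let $\varepsilon,\delta\ge0$ and $q\ge1$. A random matrix $\mathbf S\in\mathbb R^{m\times r}$ has the $(\varepsilon,\delta,q)$-JL moment property if every unit vector $\mathbf z\in\mathbb R^m$ satisfies
$$\mathbf E\,\big|\|\mathbf S^{\mathsf T}\mathbf z\|_2^2-1\big|^q\le\varepsilon^q\delta .$$

This is the definition used by KMZ, with both sides raised to the power $q$.

### 2.1 The Error after Self-Tensoring

Given matrices $\mathbf C,\mathbf D$ with $m$ columns, write
$$\mathrm{Err}:=\big\|(\mathbf{CS})^{\otimes2}((\mathbf{DS})^{\otimes2})^{\mathsf T}-\mathbf C^{\otimes2}(\mathbf D^{\otimes2})^{\mathsf T}\big\|_{\mathsf F}.$$

**Theorem 2.2.** *Suppose that $\mathbf S\in\mathbb R^{m\times r}$ has the $(\varepsilon,\delta,q)$-JL moment property for some real $q\ge4$. For any fixed $\mathbf C,\mathbf D$ with $m$ columns, with probability at least $1-\delta$,*
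$$\mathrm{Err}\le(2\varepsilon+\varepsilon^2)\,\|\mathbf C^{\otimes2}\|_{\mathsf F}\|\mathbf D^{\otimes2}\|_{\mathsf F}.$$

The proof is in Appendix A. To recover the theorem of KMZ, take $m=h^p$ and $q=2t\ge4$, and note that $2\varepsilon+\varepsilon^2\le\sqrt5\,\varepsilon$ when $\varepsilon\le\sqrt5-2$.

**Corollary 2.3** (KMZ, Theorem 2.5)**.** *Let $\varepsilon\le\sqrt5-2$ and let $t$ be a positive even integer. Suppose that $\mathbf S\in\mathbb R^{h^p\times r}$ has the $(\varepsilon,\delta,t)$- and $(\varepsilon,\delta,2t)$-JL moment properties. For any fixed $\mathbf C,\mathbf D$ with $h^p$ columns, with probability at least $1-\delta$,*
$$\mathrm{Err}\le\sqrt5\,\varepsilon\,\|\mathbf C^{\otimes2}\|_{\mathsf F}\|\mathbf D^{\otimes2}\|_{\mathsf F}.$$

KMZ state no upper bound on $\varepsilon$, but their proof assumes $\varepsilon\le1/5$. Since $\sqrt5-2\approx0.236$, the corollary covers that range. The next result, proved in Appendix B, shows that the range cannot be enlarged.

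**Theorem 2.4.** *Let $m\ge1$, $\varepsilon>0$, $0<\delta<1$ and $b<2\varepsilon+\varepsilon^2$. There are matrices $\mathbf C,\mathbf D$ with $m$ columns, and a sketch $\mathbf S$ with the $(\varepsilon,\delta,q)$-JL moment property for every $q\ge1$, such that*
$$\Pr\big[\mathrm{Err}>b\,\|\mathbf C^{\otimes2}\|_{\mathsf F}\|\mathbf D^{\otimes2}\|_{\mathsf F}\big]>\delta .$$

Thus Theorem 2.2 is sharp, and the statement with constant $\sqrt5$ is false for every $\varepsilon>\sqrt5-2$. This does not affect the application to attention, where $\varepsilon$ may be rescaled by a constant. In that application, the rows of $\mathbf C$ and $\mathbf D$ are the $p$-th tensor powers of the queries and keys, and $\mathrm{Err}$ is the error in the matrix of degree-$2p$ scores.

## 3 Comparison with the Earlier Proof

Normalize so that $\|\mathbf C^{\otimes2}\|_{\mathsf F}=\|\mathbf D^{\otimes2}\|_{\mathsf F}=1$. Before applying Markov's inequality, KMZ prove the intermediate estimate
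$$(\mathbf E\,\mathrm{Err}^t)^{1/t}\le\sqrt5\,\varepsilon\,\delta^{1/t}.\tag{1}$$

**Steps removed.** To reach (1), they pass from $L^t$ to $L^{t/2}$ and apply Minkowski's inequality over the entries. They split each entry by a quadratic inequality with a free parameter and convert the two pieces to $L^{2t}$ and $L^t$ norms. They then invoke Lemma 9 of Ahle et al. (2020) at both exponents and choose the parameter. Our proof replaces this chain by linearity of expectation and Jensen's inequality for a finite average. It uses polarization at one exponent, and proves it in place.

**Why the order matters.** The earlier proof can be shortened by applying the triangle inequality directly to $2ae+e^2$. Doing so even improves $\sqrt5$ to $2+\varepsilon$ in (1). But it still uses Minkowski's inequality and both hypotheses.

In fact, no estimate of the form (1) follows from the $2t$-th moment condition alone. Take the deterministic sketch $\mathbf S=\sqrt{1+\eta}\,\mathbf I$ with $\eta=\varepsilon\delta^{1/(2t)}$, and let $\mathbf C=\mathbf D$ be a single unit row. This sketch has the $(\varepsilon,\delta,2t)$-JL moment property. Yet $\mathrm{Err}\ge2\varepsilon\delta^{1/(2t)}$, which exceeds any fixed multiple of $\varepsilon\delta^{1/t}$ once $\delta$ is small. So (1) is more than the theorem requires, and bypassing it removes the extra hypothesis along with the calculation.

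## 4 Conclusions and Directions for Future Work

The guarantee for self-tensoring follows, with the optimal constant, from one event concerning the original sketch. We use $q\ge4$ because the squared error is a polynomial of degree four in $e$. This covers every case of the theorem of KMZ. We have not determined the best bound when only a moment of order $2\le q<4$ is available.

## References

- T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020. arXiv:1909.01410.
- P. Kacham, V. Mirrokni and P. Zhong. PolySketchFormer: Fast transformers via sketching polynomial kernels. *ICML*, PMLR 235:22748–22770, 2024. arXiv:2310.01655.
- D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM* 61(1), 2014. arXiv:1012.1577.
- Z. Qin, H. Deng, J. Cong and Y. Sun. Learnable low-rank polynomial sketch for effective linear attention. arXiv:2610.14219, 2026.
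- T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 143–152, 2006.
- M. F. Serret et al. Attention mechanisms through the lens of numerical methods: Approximation methods and alternative formulations. arXiv:2604.01757, 2026.
- D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science* 10(1–2), 2014. arXiv:1411.4357.

## A Proof of Theorem 2.2

Put $\boldsymbol\Delta=\mathbf{SS}^{\mathsf T}-\mathbf I$. The hypothesis says that $\mathbf E|\mathbf z^{\mathsf T}\boldsymbol\Delta\mathbf z|^q\le\varepsilon^q\delta$ for every unit vector $\mathbf z$.

**Polarization.** This step is standard (Kane and Nelson, 2014; Ahle et al., 2020, Lemma 9). Given unit vectors $\mathbf x,\mathbf y$, write $(\mathbf x+\mathbf y)/2=\alpha\mathbf u$ and $(\mathbf x-\mathbf y)/2=\beta\mathbf v$ with $\mathbf u,\mathbf v$ unit vectors. Then $\alpha^2+\beta^2=1$, and the symmetry of $\boldsymbol\Delta$ gives $\mathbf x^{\mathsf T}\boldsymbol\Delta\mathbf y=\alpha^2\,\mathbf u^{\mathsf T}\boldsymbol\Delta\mathbf u-\beta^2\,\mathbf v^{\mathsf T}\boldsymbol\Delta\mathbf v$. By convexity of $|\cdot|^q$,
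$$\mathbf E|\mathbf x^{\mathsf T}\boldsymbol\Delta\mathbf y|^q\le\alpha^2\,\mathbf E|\mathbf u^{\mathsf T}\boldsymbol\Delta\mathbf u|^q+\beta^2\,\mathbf E|\mathbf v^{\mathsf T}\boldsymbol\Delta\mathbf v|^q\le\varepsilon^q\delta.\tag{2}$$

**One event.** The theorem is trivial if $\mathbf C$ or $\mathbf D$ is zero. Otherwise, delete the zero rows and rescale so that $\|\mathbf C^{\otimes2}\|_{\mathsf F}=\|\mathbf D^{\otimes2}\|_{\mathsf F}=1$. Let $\mathbf x_i=\mathbf c_i/\|\mathbf c_i\|_2$ and $\mathbf y_j=\mathbf d_j/\|\mathbf d_j\|_2$ be the normalized rows, and set
$$w_{ij}=\|\mathbf c_i\|_2^4\|\mathbf d_j\|_2^4,\qquad a_{ij}=\mathbf x_i^{\mathsf T}\mathbf y_j,\qquad e_{ij}=\mathbf x_i^{\mathsf T}\boldsymbol\Delta\mathbf y_j .$$
The weights $w_{ij}$ sum to $1$, so (2) gives $\mathbf E\sum_{i,j}w_{ij}|e_{ij}|^q\le\varepsilon^q\delta$. By Markov's inequality, with probability at least $1-\delta$,
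$$\sum_{i,j}w_{ij}|e_{ij}|^q\le\varepsilon^q.\tag{3}$$
(If $\varepsilon=0$, the sum vanishes almost surely.)

**Squaring.** Fix any $\mathbf S$ satisfying (3). For $k=2,3,4$ the function $s\mapsto s^{k/q}$ is increasing and concave, so Jensen's inequality gives $\sum_{i,j}w_{ij}|e_{ij}|^k\le\varepsilon^k$. Since $\langle\mathbf S^{\mathsf T}\mathbf x_i,\mathbf S^{\mathsf T}\mathbf y_j\rangle=a_{ij}+e_{ij}$ and $|a_{ij}|\le1$,
$$
\begin{aligned}
\mathrm{Err}^2&=\sum_{i,j}w_{ij}\big((a_{ij}+e_{ij})^2-a_{ij}^2\big)^2\\
&\le\sum_{i,j}w_{ij}\big(4|e_{ij}|^2+4|e_{ij}|^3+|e_{ij}|^4\big)\\
&\le4\varepsilon^2+4\varepsilon^3+\varepsilon^4=(2\varepsilon+\varepsilon^2)^2.\qquad\square
\end{aligned}
$$

## B Proof of Theorem 2.4

Choose $\eta\in(0,\varepsilon)$ with $2\eta+\eta^2>b$, and put $\rho=\min\{1,\delta\varepsilon/\eta\}$, so that $\rho>\delta$. Let $\mathbf S=\sqrt{1+\eta}\,\mathbf I_m$ with probability $\rho$, and let $\mathbf S=\mathbf I_m$ otherwise. For every unit vector $\mathbf z$ and every $q\ge1$,
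$$\mathbf E\,\big|\|\mathbf S^{\mathsf T}\mathbf z\|_2^2-1\big|^q=\rho\,\eta^q\le\delta\varepsilon\eta^{q-1}\le\varepsilon^q\delta .$$
Let $\mathbf C=\mathbf D$ be a single unit row, so that $\|\mathbf C^{\otimes2}\|_{\mathsf F}\|\mathbf D^{\otimes2}\|_{\mathsf F}=1$. With probability $\rho>\delta$, we have $\mathrm{Err}=(1+\eta)^2-1>b$. $\square$
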